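# Higher-Order SLOPEs and the Limits of Local Sensitivity Analysis for Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLOPE (Miao, Zhao and Kang, 2025) ranks study designs by the derivative of a target estimand at the point where conditional exchangeability holds. We determine how much this derivative and its higher-order versions reveal about a violation of finite size $\gamma$. We work at the population level, under exponential tilting, with an outcome in $[0,1]$ and unrestricted covariates. Given the transported mean and its first $k$ SLOPEs, the smallest possible worst-case error for the target mean is exactly
$$\tfrac12\tanh^{k+1}(|\gamma|/4).$$
An explicit rule attains this error at every $\gamma$, including values where the Taylor series diverges. The proof shows that the sensitivity curve of the mean in any design is also that of a design with a binary outcome. We then bound the accuracy on $[-\Gamma,\Gamma]$ of *every* continuous summary consisting of $n$ numbers. The bound is sharp up to a factor $\Gamma+2$, whatever the value of $n$. For the median, in contrast, all of its SLOPEs together give no worst-case improvement over a constant guess.

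## 1 Introduction

### 1.1 Background and Overview

Transporting a finding from a source population to a target population usually requires that the outcome $O$ have the same law in both, given covariates $X$. A sensitivity analysis relaxes this requirement through a parameter $\gamma$ and traces the resulting target estimand $\psi(\gamma)$. Miao, Zhao and Kang (2025), henceforth MZK, summarize this curve by $\mathrm{SLOPE}=\psi'(0)$ and use it to compare designs. Their link to a finite violation is the tangent approximation $\psi(\gamma)\approx\psi(0)+\gamma\,\mathrm{SLOPE}$. They suggest higher derivatives as a refinement and leave open how to use them.

This paper finds the limit of that refinement for an outcome in $[0,1]$ under MZK's exponential tilting model. There are four main results.

1. The sensitivity curves of the mean are exactly the mixtures of shifted logistic curves and the constants $0$ and $1$ (Theorem 1).
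2. The best prediction of the mean $\psi(\gamma)$ from $\psi(0),\ldots,\psi^{(k)}(0)$ has worst-case error $\frac12\tanh^{k+1}(|\gamma|/4)$ (Theorem 2). We also obtain sharp bounds for given values of these derivatives (Theorem 3).
3. Among all continuous summaries with $n$ entries, a table of values of the mean's curve is optimal on $[-\Gamma,\Gamma]$ up to a factor $\Gamma+2$ (Theorems 4 and 5). For $\Gamma\ge1$ and small $\varepsilon$, accuracy $\varepsilon$ takes order $\Gamma\log(1/\varepsilon)$ entries. With SLOPEs it takes order $e^{\Gamma/2}\log(1/\varepsilon)$.
4. Every continuous, strictly increasing curve with values in $(0,1)$ is the sensitivity curve of a median (Theorem 6).

### 1.2 Prior Works

Our setting is the tilting model of Scharfstein, Rotnitzky and Robins (1999). Derivative-based sensitivity indices appear in Troxel, Ma and Heitjan (2004), and Gao et al. (2016) add second-order terms. Recently, Cheng et al. (2026) gave first-order expansions with quadratic remainders for small population tilts. These works analyze particular expansions. We optimize over all rules, at every order and every $\gamma$.

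The closest finite-$\gamma$ results use two moments. Pinelis (2019) finds exact upper bounds on a Winsorized-tilted mean of a single distribution. The self-concordance argument of Bach (2010) bounds the bias above and below by multiples of the variance. Inequality (6) below follows from that argument and is not new. Theorem 3 allows arbitrary covariates and any number of derivatives, and is sharp on both sides.

For a binary outcome, tilting is known to shift the log odds (Franks, D'Amour and Feller, 2020). Logistic mixtures have been studied through moment problems in panel logit models by Dobronyi, Gu and Kim (2021) and Davezies, D'Haultfœuille and Laage (2021). The latter also use Chebyshev approximation. The logistic form is a modeling assumption there, whereas here it follows from boundedness of the outcome.

Our tools are classical. Theorem 1 uses the integral representation of complete Bernstein functions (Schilling, Song and Vondraček, 2012). For the mean without covariates, it amounts to hyperbolic complete monotonicity of $z\mapsto1/\mathrm E(z^O)$ in the sense of Bondesson (1992), and we claim no priority for that case. The approximation step behind Theorems 2 and 4 is Chebyshev's approximation of a simple fraction and its rational extension (Achieser, 1956). Theorem 3 parallels the Padé bounds for Stieltjes functions (Baker and Graves-Morris, 1996). Theorem 5 adapts the antipodal argument of Fisher and Micchelli (1980). To our knowledge, the reduction of general designs to binary ones and the resulting minimax statements are new.

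### 1.3 Organization of Paper and Notation

Section 2 gives the setup and Section 3 treats higher-order SLOPEs. Section 4 covers other summaries and the median. Section 5 revisits MZK's data example, and Section 6 concludes. The Appendix contains the proofs.

Throughout, for $\gamma\in\mathbb R$ and $p\in[0,1]$,
$$c=\tanh(\gamma/4),\qquad u=e^\gamma-1,\qquad h_\gamma(p)=\frac{pe^\gamma}{1-p+pe^\gamma}.$$
The Chebyshev polynomials are defined by $T_m(\cos\theta)=\cos m\theta$.

## 2 Setup

### 2.1 Designs and the Sensitivity Model

A *design* $D=(Q_X,P_{O\mid X})$ consists of the target covariate law and the source conditional outcome law. As in MZK, overlap is taken for granted. The covariate space is arbitrary.

**Assumption 1 (Bounded Outcome).** The outcome $O$ takes values in $[0,1]$.

Assumption 1 is in force unless stated otherwise, and $\sup_D$ ranges over all designs that satisfy it. The target conditional law at level $\gamma$ is
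$$dQ^\gamma_{O\mid X}(o\mid x)\propto e^{\gamma o}\,dP_{O\mid X}(o\mid x).$$

A *monotone expectation* is the target expectation of a measurable function $\xi(o,x)\in[0,1]$ that is nondecreasing in $o$. Its *sensitivity curve* is
$$\psi(\gamma)=\mathrm E_{Q_X}\left[\frac{\mathrm E_P\{\xi(O,X)e^{\gamma O}\mid X\}}{\mathrm E_P(e^{\gamma O}\mid X)}\right].\tag{1}$$
The main example is the mean, with $\xi(o,x)=o$. Exceedance probabilities, with $\xi(o,x)=1(o>t)$, are another.

### 2.2 Higher-Order SLOPEs and Binary Designs

**Definition 1 (Higher-Order SLOPE).** The SLOPE of order $j$ is $S_j=\psi^{(j)}(0)$.

Thus $S_0$ is the transported estimand and $S_1$ is MZK's SLOPE. For the mean, $S_j$ is the $Q_X$-average of the conditional cumulant of order $j+1$.

**Example 1 (Binary Design).** For a probability measure $\nu$ on $[0,1]$, let $D_\nu$ be the design with $X\sim\nu$ and $O\mid X\sim\mathrm{Bernoulli}(X)$. Its mean has the curve $\int h_\gamma\,d\nu$. Since $\partial_\gamma h_\gamma=h_\gamma(1-h_\gamma)$, we have $\partial_\gamma^jh_\gamma=\pi_j(h_\gamma)$, where
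$$\pi_0(p)=p,\qquad \pi_{j+1}(p)=p(1-p)\pi_j'(p).$$
The polynomial $\pi_j$ has degree exactly $j+1$.

## 3 What Higher-Order SLOPEs Determine

### 3.1 Reduction to Binary Outcomes

**Theorem 1 (Binary Reduction).** For every design and every monotone expectation, there is a unique probability measure $\nu$ on $[0,1]$ such that
$$\psi(\gamma)=\int h_\gamma(p)\,\nu(dp)\quad\text{for all }\gamma\in\mathbb R.\tag{2}$$
Moreover, $S_j=\int\pi_j\,d\nu$. Hence $(S_0,\ldots,S_k)$ is a fixed, invertible linear function of the first $k+1$ moments of $\nu$.

In words, a binary design reproduces the entire sensitivity analysis, and each additional SLOPE reveals one more moment of its success probability. In general $\nu$ is not the law of $\mathrm E_P(O\mid X)$. For example, a constant outcome $O=t$ has $\nu=(1-t)\delta_0+t\delta_1$.

### 3.2 The Exact Minimax Error

Let $t_m=\int T_m(2p-1)\,\nu(dp)$. By Theorem 1, $t_m$ is a known affine function of $S_0,\ldots,S_{m-1}$. For instance,
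$$t_0=1,\qquad t_1=2S_0-1,\qquad t_2=1-8S_1,\qquad t_3=2S_0-1+16S_2.$$

**Theorem 2 (Minimax Error of $k$ SLOPEs).** Fix $k\ge0$ and $\gamma\in\mathbb R$.

(i) For the mean, with the infimum taken over all functions $A:\mathbb R^{k+1}\to\mathbb R$,
$$\inf_A\sup_D\big|\psi(\gamma)-A(S_0,\ldots,S_k)\big|=\tfrac12\tanh^{k+1}(|\gamma|/4).\tag{3}$$

(ii) For every design and every monotone expectation, the rule
$$A_k=\frac12+\frac12\sum_{m=0}^k(-c)^m(t_{m+1}+c\,t_m)\tag{4}$$
has error at most the right side of (3).

(iii) Equality (3) still holds over designs with finitely many strata and smooth, positive conditional densities on $[0,1]$.

The first- and second-order rules are
$$A_1=S_0+4cS_1+c^2(\tfrac12-S_0),\qquad A_2=S_0+4cS_1+8c^2S_2+c^3(\tfrac12-4S_1).$$
At $\gamma=1$, their worst-case errors are about $0.030$ and $0.0073$.

Theorem 2 has three consequences. First, the tangent approximation can be improved, but only by a constant factor near zero. By Theorem 1, its worst-case error is
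$$\max_p|h_\gamma(p)-p-\gamma p(1-p)|=\frac{\gamma^2}{12\sqrt3}+O(|\gamma|^3),$$
whereas the optimum is $\gamma^2/32+O(\gamma^4)$.

Second, Taylor expansion can fail where (4) succeeds. For a $\mathrm{Bernoulli}(1/2)$ outcome, $\psi$ has poles at $\pm i\pi$, so its Taylor series diverges for $|\gamma|>\pi$. The rules $A_k$ converge at every real $\gamma$, uniformly over designs.

Third, boundedness cannot simply be dropped. For an outcome in an interval of length $R$, rescaling turns the right side of (3) into $(R/2)\tanh^{k+1}(R|\gamma|/4)$. For fixed $k$ and $\gamma\ne0$, this diverges as $R\to\infty$.

### 3.3 Sharp Bounds and Comparison of Designs

Theorem 2 concerns the least favorable values of the SLOPEs. For given values, one can say more. Write $\Delta(\gamma)=\psi(\gamma)-\psi(0)$ for the bias of the transported mean.

**Theorem 3 (Sharp Bounds).** Let $S_0,\ldots,S_k$ be the SLOPEs of the mean in some design, with $k\ge1$ and $S_1>0$. Let $\gamma\ne0$.

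(i) The values of $\Delta(\gamma)$ compatible with these SLOPEs form a closed interval of length at most $|c|^{k+1}$. Its endpoints are attained by two binary designs that have finitely many strata and do not depend on $\gamma$.

(ii) For $k=1$, this interval is
$$\frac{uS_1}{1+u(1-S_1/S_0)}\ \le\ \Delta(\gamma)\ \le\ \frac{uS_1}{1+uS_1/(1-S_0)}.\tag{5}$$

(iii) For $k=2$, the endpoint nearest zero is $2S_1/\{\coth(\gamma/2)-S_2/S_1\}$.

Two designs can therefore be ranked from their SLOPEs whenever their intervals are disjoint. If only $S_1$ is used, then
$$(1-e^{-|\gamma|})S_1\le|\Delta(\gamma)|\le(e^{|\gamma|}-1)S_1,\tag{6}$$
which gives a simple criterion.

**Corollary 1 (Range of Validity of a SLOPE Ranking).** Let $r\ge1$. All pairs of designs with $\widetilde S_1=rS_1>0$ satisfy $|\Delta(\gamma)|\le|\widetilde\Delta(\gamma)|$ if and only if $|\gamma|\le\log r$.

## 4 Further Insights and Results

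### 4.1 Can Any Other Summary Do Better?

The usual alternative to SLOPE is a table. For nodes $\gamma_1,\ldots,\gamma_n\in\mathbb R$, let $I(D)\in\mathbb R^n$ list the values of the mean's curve at these nodes. A node repeated $m$ times contributes $\psi,\psi',\ldots,\psi^{(m-1)}$ there. SLOPEs are the case in which all nodes are zero.

**Theorem 4 (Minimax Error of a Table).** For the mean, all nodes, and every $\gamma\in\mathbb R$,
$$\inf_A\sup_D|\psi(\gamma)-A\{I(D)\}|=\frac12\prod_{i=1}^n\tanh\frac{|\gamma-\gamma_i|}{4}.$$

Now allow any map $U$ from designs to $\mathbb R^n$. It may be nonlinear and may use any feature of the design. Call $U$ *continuous* if $\nu\mapsto U(D_\nu)$ is continuous in total variation. Some such condition is needed to prevent encoding a whole curve in the digits of one number. For $\Gamma>0$, define
$$\mathcal E_n(\Gamma)=\inf_{U\text{ continuous}}\ \inf_A\ \sup_D\ \sup_{|\gamma|\le\Gamma}\big|\psi(\gamma)-A\{U(D),\gamma\}\big|$$
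and the Zolotarev-type number
$$Z_n(\Gamma)=\inf_{\gamma_1,\ldots,\gamma_n}\ \max_{|\gamma|\le\Gamma}\ \prod_{i=1}^n\tanh\frac{|\gamma-\gamma_i|}{4}.$$
By continuity, requiring distinct nodes does not change this infimum.

**Theorem 5 (Lower Bound for All Continuous Summaries).** For the mean, every $n\ge1$ and every $\Gamma>0$,
$$\frac{Z_n(\Gamma)}{2\Gamma+4}\le\mathcal E_n(\Gamma)\le\frac{Z_n(\Gamma)}2.\tag{7}$$
In addition,
$$\max\left[e^{-\pi^2n/(2\Gamma)},\ 2\left\{\frac{\tanh(\Gamma/2)}4\right\}^n\right]\le Z_n(\Gamma)\le4^{-\lfloor n/\lceil\Gamma\rceil\rfloor}.\tag{8}$$

For small violations, Theorem 5 supports MZK's proposal. As $\Gamma\to0$, every continuous pair of numbers has error at least $\{1+o(1)\}\Gamma^2/128$, while $(S_0,S_1)$ attains $\{1+o(1)\}\Gamma^2/32$. No continuous robustness index, reported alongside the transported mean, can beat SLOPE by more than a factor $4+o(1)$.

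For large violations the conclusion changes. Suppose $\Gamma\ge1$ and $\varepsilon\le(2\Gamma+4)^{-2}$. By (7) and (8), accuracy $\varepsilon$ requires $n\ge\pi^{-2}\Gamma\log(1/\varepsilon)$, and a table with $O\{\Gamma\log(1/\varepsilon)\}$ entries suffices. By (3), SLOPEs reach this accuracy if and only if
$$k+1\ge\frac{\log\{1/(2\varepsilon)\}}{\log\coth(\Gamma/4)}.$$
The right side has order $e^{\Gamma/2}\log(1/\varepsilon)$.

### 4.2 The Median

MZK also use SLOPE to choose between the mean and the median. The two SLOPEs carry very different guarantees.

**Theorem 6 (Median Curves Are Arbitrary).** Let $m:\mathbb R\to(0,1)$ be continuous and strictly increasing. There is a design whose target median is unique and equals $m(\gamma)$ for every $\gamma$. If $m$ is smooth with $m'>0$, the target outcome has a smooth, positive density near that median.

Consequently, for $0<\eta<|\gamma|$, every rule that predicts the median at $\gamma$ from its curve on $[-\eta,\eta]$ has worst-case error at least $1/2$. This holds even among designs with smooth median curves.

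The constant guess $1/2$ already has error at most $1/2$. The construction uses atoms: half of the population has a binary outcome, and in the other half the outcome is determined by $X$.

Local information about the distribution function does help. Applying Theorem 2(ii) to $\xi=1(o>t)$ gives a function $\widetilde F(t)$ within $\varepsilon=|c|^{k+1}/2$ of the target distribution function, for all $t$ simultaneously. The target median is then at most $t$ whenever $\widetilde F(t)>1/2+\varepsilon$. It exceeds $t$ whenever $\widetilde F(t)<1/2-\varepsilon$.

## 5 Application

MZK transport mean log consumption to Honduras from several countries. With India as the source, they report a mean of $4.04$ and a SLOPE of $0.13$. With Ghana, they report $3.47$ and $0.24$. For illustration, we treat these rounded estimates as exact and take the observed range $[1.4,6.4]$ as the support, so that $R=5$.

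After rescaling, Corollary 1 certifies that India has the smaller bias at a common $\gamma$ when
$$|\gamma|\le\tfrac15\log(0.24/0.13)\approx0.12.$$
Using the means adds little, since the sharp intervals (5) overlap once $|\gamma|\ge0.13$.

Within the certified range, (6) bounds the two biases by about $0.022$ and $0.041$. The transported means, however, differ by $0.57$. If both sources are related to the target by a tilt, at least one tilt must lie outside that range. The ranking may well be correct, but these summaries alone do not certify it at the relevant scale. Information on shape can fill the gap: under MZK's Gaussian working model, the mean's curve is exactly linear.

## 6 Discussion

The results suggest the following practice for bounded outcomes under exponential tilting.

1. Convert SLOPEs of a mean into statements about finite violations with (4) or Theorem 3.
2. Report a SLOPE ranking together with the range of $\gamma$ on which it is guaranteed.
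3. When $R|\gamma|$ may be large, tabulate the curve. For a median, work through the distribution function.

All statements concern exact population quantities. Higher-order SLOPEs must in practice be estimated, and we have not studied the best order at a given sample size. We also do not know the exact value of $\mathcal E_n(\Gamma)$.

# Appendix

## A Proof of Theorem 1

We use the following representation (Schilling, Song and Vondraček, 2012, Theorem 6.2). Suppose $F:(0,\infty)\to[0,\infty)$ has a finite limit at $0$. Suppose also that it extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}z\cdot\operatorname{Im}F(z)\ge0$. Then
$$F(z)=a+bz+\int_{(0,\infty)}\frac z{z+y}\,\sigma(dy)\tag{9}$$
for some $a,b\ge0$ and a nonnegative measure $\sigma$.

*Step 1: Analytic continuation.* Fix $x$. Let $N(\gamma)$ and $M(\gamma)$ be the numerator and denominator in (1), and suppress $x$ from the notation. Both functions are entire. For $\gamma=s+it$ with $|t|<\pi$,
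$$|M(\gamma)|\ge\operatorname{Re}\{e^{-it/2}M(\gamma)\}=\int e^{so}\cos\{t(o-\tfrac12)\}\,P(do)\ge\cos(t/2)M(s).$$
Also $|N(\gamma)|\le M(s)$. Thus $N/M$ is analytic on this strip and bounded by $1/\cos(t/2)$, uniformly in $x$. Its average $\psi$ is therefore analytic on the strip.

*Step 2: Sign of the imaginary part.* Write $N/M=N\overline M/|M|^2$ and symmetrize the double integral. This gives
$$\operatorname{Im}\frac{N(\gamma)}{M(\gamma)}=\frac1{2|M(\gamma)|^2}\iint\{\xi(o)-\xi(o')\}\sin\{t(o-o')\}\,e^{s(o+o')}P(do)P(do').$$
For $0<t<\pi$, the sine has the sign of $o-o'$, because $|o-o'|\le1$. Since $\xi$ is nondecreasing, the integrand is nonnegative. It is also odd in $t$. Averaging over $x$ gives $t\operatorname{Im}\psi(s+it)\ge0$ on the strip. In particular,
$$\psi'(s)=\lim_{t\to0}\frac{\operatorname{Im}\psi(s+it)}t\ge0.$$

*Step 3: Representation.* The function $F(z)=\psi(\log z)$ is nondecreasing on $(0,\infty)$ with values in $[0,1]$. By Steps 1 and 2, it has the form (9). Letting $z\to\infty$ shows that $b=0$ and $a+\sigma\{(0,\infty)\}\le1$.

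For $z=e^\gamma$ and $p=1/(1+y)$, we have $z/(z+y)=h_\gamma(p)$. Let $\nu$ be the image of $\sigma$ under $y\mapsto1/(1+y)$, plus mass $a$ at $1$ and the remaining mass at $0$. Since $h_\gamma(1)=1$ and $h_\gamma(0)=0$, this proves (2).

Differentiating (2) gives $S_j=\int\pi_j\,d\nu$. The polynomials $\pi_0,\ldots,\pi_k$ vanish at zero and have degrees $1,\ldots,k+1$. They are thus a basis for the span of $p,\ldots,p^{k+1}$. Finally, $\nu$ is unique because a probability measure on $[0,1]$ is determined by its moments. $\square$

## B Proofs of Theorems 4 and 2

We use the coordinates $\zeta=e^{i\theta}$ and $p=(1+\cos\theta)/2$. Define the Blaschke factor
$$B_c(\zeta)=\frac{\zeta+c}{1+c\zeta}=c+(1-c^2)\sum_{m\ge1}(-c)^{m-1}\zeta^m.\tag{10}$$
With $\tau=\tanh(\gamma/2)=2c/(1+c^2)$,
$$2h_\gamma(p)-1=\frac{\cos\theta+\tau}{1+\tau\cos\theta}=\frac{(1+c^2)\cos\theta+2c}{1+c^2+2c\cos\theta}=\operatorname{Re}B_c(\zeta).\tag{11}$$

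### B.1 Proof of Theorem 4

The claim is trivial if $\gamma$ is a node, so assume it is not. Let $V$ be the real span of $1$ and the functions $p\mapsto\partial_g^lh_g(p)|_{g=\gamma_i}$, where $l$ is less than the multiplicity of $\gamma_i$. By Theorem 1, knowing $I(D)$ is equivalent to knowing $\int v\,d\nu$ for all $v\in V$. Put
$$c_i=\tanh\frac{\gamma_i}4,\qquad W=\prod_{i=1}^nB_{c_i},\qquad\lambda=\prod_{i=1}^n\left(-\tanh\frac{\gamma-\gamma_i}4\right).$$

*Step 1: An exact remainder.* Work on the Riemann sphere, with $-1/0=\infty$. The only pole of $B_c$ is a simple one at $-1/c$, and
$$B_{c_i}(-1/c)=\frac{cc_i-1}{c-c_i}=-\coth\frac{\gamma-\gamma_i}4.$$
Hence $\lambda W(-1/c)=1$, and the rational function
$$H=B_c\,(1-\lambda W)$$
has no pole at $-1/c$. Its poles are among the points $-1/c_i$, with orders at most the corresponding multiplicities.

For $l\ge1$ and $a\in(-1,1)$,
$$\partial_a^lB_a(\zeta)=(-1)^{l-1}\,l!\,\frac{\zeta^{l-1}(1-\zeta^2)}{(1+a\zeta)^{l+1}}.$$
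Thus, for every $l\ge0$, the only pole of $\partial_a^lB_a$ is at $-1/a$, and its order is exactly $l+1$. Subtracting principal parts expresses $H$ as a real linear combination of $1$ and the functions $\partial_a^lB_a|_{a=c_i}$, with $l$ less than the multiplicity of $\gamma_i$.

By (11) and the chain rule, $v_*=(1+\operatorname{Re}H)/2$ belongs to $V$ as a function of $p$. Moreover,
$$h_\gamma(p)-v_*(p)=\frac\lambda2\operatorname{Re}\{W(\zeta)B_c(\zeta)\}.\tag{12}$$

*Step 2: Upper bound.* On the unit circle, $|WB_c|=1$. The rule $\int v_*\,d\nu$ is a function of $I(D)$, and by (12) its error is at most $|\lambda|/2$. This step applies to every monotone expectation.

*Step 3: Lower bound.* Each of the $n+1$ factors of $WB_c$ maps the upper half circle onto itself and fixes $\pm1$. As $\theta$ runs from $0$ to $\pi$, the argument of $WB_c$ therefore increases from $0$ to $(n+1)\pi$. By (12), there are points $p_0>\cdots>p_{n+1}$ in $[0,1]$ with
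$$h_\gamma(p_j)-v_*(p_j)=(-1)^j\lambda/2.$$

Let $L(p)=\prod_i(1-p+pe^{\gamma_i})$, which is positive on $[0,1]$. Since $\partial_g^lh_g=\pi_l(h_g)$, the product $Lv$ is a polynomial of degree at most $n$ for every $v\in V$. Its divided difference on $n+2$ points vanishes:
$$\sum_{j=0}^{n+1}\omega_jv(p_j)=0,\qquad\text{where }\omega_j=\frac{L(p_j)}{\prod_{l\ne j}(p_j-p_l)}.$$
The sign of $\omega_j$ is $(-1)^j$. Taking $v=1$ shows that the positive and negative weights have equal total mass.

Normalize them to probability measures $\nu_+$ and $\nu_-$, supported on the even- and odd-indexed points. These measures agree on $V$, so $I(D_{\nu_+})=I(D_{\nu_-})$. However,
$$\int h_\gamma\,d(\nu_+-\nu_-)=\int(h_\gamma-v_*)\,d(\nu_+-\nu_-)=\lambda.$$
Every rule errs by at least $|\lambda|/2$ on one of the two designs. $\square$

### B.2 Proof of Theorem 2

Part (i) is Theorem 4 with $k+1$ nodes at zero. In that case $W=\zeta^{k+1}$ and $\lambda=(-c)^{k+1}$, so
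$$H=(\zeta+c)\frac{1-(-c\zeta)^{k+1}}{1+c\zeta}=\sum_{m=0}^k(-c)^m(\zeta^{m+1}+c\zeta^m).$$
Since $\operatorname{Re}\zeta^m=T_m(2p-1)$, the rule in Step 2 above is (4). At $\gamma=0$, (4) returns $S_0$. This proves (ii).

For (iii), let $\mathcal K$ be the set of vectors $(S_0,\ldots,S_k,\psi(\gamma))$ over all designs, and let $\mathcal K_0$ be the corresponding set for the restricted class. Both sets are convex, because two designs can be pooled while keeping their strata separate.

By Theorem 1 and Carathéodory's theorem, each point of $\mathcal K$ comes from a binary design with finitely many strata. Approximating its Bernoulli laws weakly by smooth, positive densities shows that $\mathcal K_0$ is dense in $\mathcal K$. Being convex, $\mathcal K_0$ contains the relative interior of $\mathcal K$.

Move the two extremal vectors from Step 3 above a fraction $\delta\in(0,1)$ toward a fixed relative interior point. The new vectors lie in $\mathcal K_0$ and share their first $k+1$ coordinates. Their last coordinates differ by $(1-\delta)|c|^{k+1}$. Let $\delta\downarrow0$. $\square$

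## C Proofs of Theorem 3 and Corollary 1

*Part (i).* By Theorem 1, the compatible values are $\int h_\gamma\,d\nu-S_0$, where the first $n=k+1$ moments of $\nu$ are prescribed. These measures form a weakly compact convex set, so the values form a closed interval. Theorem 2 bounds its length.

We use the Markov–Krein theorem (Karlin and Studden, 1966, Chapters II and III). If the first $n$ moments lie on the boundary of the moment space of $[0,1]$, they have a unique, finitely supported representing measure. Otherwise they have two finitely supported principal representations, which depend only on the moments. These minimize and maximize $\int f\,d\nu$ for every smooth $f$ with $f^{(n+1)}>0$. The theorem applies to $h_\gamma$ or $-h_\gamma$, because
$$\partial_p^{n+1}h_\gamma(p)=\frac{e^\gamma(n+1)!\,(-u)^n}{(1+up)^{n+2}}$$
never vanishes on $[0,1]$.

*Part (ii).* By (2),
$$\Delta(\gamma)=\int\frac{u\,p(1-p)}{1+up}\,\nu(dp).\tag{13}$$
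Jensen's inequality gives $0<S_1\le S_0(1-S_0)$.

Under the probability measure $p\,\nu(dp)/S_0$, the mean of $p$ is $a=1-S_1/S_0$. The function $u(1-p)/(1+up)$ is convex, so Jensen's inequality gives the lower bound in (5). Equality holds when $\nu$ has mass $S_0/a\le1$ at $a$ and the rest at $0$.

Under $(1-p)\nu(dp)/(1-S_0)$, the mean of $p$ is $b=S_1/(1-S_0)$. The function $up/(1+up)$ is concave, which gives the upper bound. Equality holds when $\nu$ has mass $(1-S_0)/(1-b)\le1$ at $b$ and the rest at $1$. Both extremal measures have the prescribed $S_0$ and $S_1$.

*Part (iii).* Since $\pi_2(p)=p(1-p)(1-2p)$, the probability measure $p(1-p)\nu(dp)/S_1$ has mean $p_*=(1-S_2/S_1)/2\in(0,1)$. Jensen's inequality in (13) gives
$$|\Delta(\gamma)|\ge\frac{|u|S_1}{1+up_*}=\frac{2S_1}{|\coth(\gamma/2)-S_2/S_1|}.$$
Both $\Delta(\gamma)$ and $\coth(\gamma/2)-S_2/S_1$ have the sign of $\gamma$. Equality holds for
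$$\frac{S_1}{p_*(1-p_*)}\,\delta_{p_*}+\left(S_0-\frac{S_1}{1-p_*}\right)\delta_1+\left(1-S_0-\frac{S_1}{p_*}\right)\delta_0.$$
The last two masses are nonnegative by Jensen's inequality for $1/(1-p)$ and $1/p$ under the same probability measure. The total mass is one, and the SLOPEs are $S_0,S_1,S_2$. $\square$

*Corollary 1.* Since $1+up$ lies between $1$ and $e^\gamma$, (13) gives (6). This proves sufficiency.

Suppose $\gamma>\log r$. Take $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(\tilde p)$ outcomes with $p\to0$, $\tilde p\to1$ and $\tilde p(1-\tilde p)=rp(1-p)$. By (13), $\widetilde\Delta(\gamma)/\Delta(\gamma)\to re^{-\gamma}<1$. For $\gamma<-\log r$, replace $O$ by $1-O$. $\square$

## D Proof of Theorem 5

Tables are continuous summaries, so Theorem 4 gives the upper bound in (7). For the lower bound, we construct a sphere of designs on which antipodal points have well-separated curves.

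*Step 1: An odd family of Blaschke products.* Let $\mathbb S^n$ be the unit sphere in the space of real polynomials of degree at most $n$. For $w\in\mathbb S^n$, set
$$f_w(\zeta)=\pm\prod_\alpha\frac{\zeta-\alpha}{1-\bar\alpha\zeta},$$
where $\alpha$ runs over the roots of $w$ in the open unit disc, with multiplicity. The ratio $w/f_w$ is real and has no zeros or poles on $(-1,1)$. Choose the sign that makes it positive there. Then $f_w$ has real Taylor coefficients, $|f_w|=1$ on the circle, and $f_{-w}=-f_w$.

We claim that $w\mapsto f_w$ is continuous into $L^1$ of the circle. Suppose $w_j\to w$. Any subsequence has a further subsequence along which the sign and the number of roots in the disc are constant, and those roots converge. By Hurwitz's theorem, the limits inside the disc are exactly the roots of $w$ there. If a root tends to a point $\alpha$ on the circle, its factor tends to $-\alpha$ away from $\alpha$.

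Along this subsequence, $f_{w_j}$ therefore converges to a unimodular multiple of $f_w$ on the closed disc, outside a finite set. The sign convention forces that multiple to be $1$. Bounded convergence proves the claim.

*Step 2: Size on the real interval.* Write a root as $\alpha=\tanh(g/4)$ with $|\operatorname{Im}g|<\pi$. Put $x=(\gamma-\operatorname{Re}g)/4$ and $y=\operatorname{Im}g/4$. Then
$$\left|\frac{c-\alpha}{1-\bar\alpha c}\right|^2=\frac{\sinh^2x+\sin^2y}{\cosh^2x-\sin^2y}\ge\tanh^2x.$$
There are at most $n$ roots, and adding nodes only decreases the product that defines $Z_n$. Hence
$$\max_{|\gamma|\le\Gamma}|f_w(c)|\ge Z_n(\Gamma).\tag{14}$$

*Step 3: The designs.* With $a_g=\tanh(g/4)$, define
$$G(\zeta)=\frac1{2\Gamma}\int_{-\Gamma}^\Gamma\frac{1-a_g^2}{(1-a_g\zeta)^2}\,dg,\qquad K(\zeta)=\frac1{2\Gamma}\int_{-\Gamma}^\Gamma\frac{1-a_g^2}{|1+a_g\zeta|^2}\,dg.$$
On the circle, $K$ is an average of Poisson kernels. It thus has mean one, and $K(\zeta)\ge|G(-\zeta)|$.

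Let $F_w=f_wG$, which is analytic on a neighborhood of the closed disc. The function $\zeta F_w(-\zeta)$ has mean zero on the circle, so
$$K(\zeta)+\operatorname{Re}\{\zeta F_w(-\zeta)\}$$
is a probability density with respect to $d\theta/(2\pi)$. Let $\nu_w$ be the induced law of $p=(1+\cos\theta)/2$, and let $\psi_w$ be the curve of $D_{\nu_w}$. By Step 1, $w\mapsto\nu_w$ is continuous in total variation.

By (10), (11) and orthogonality of the functions $\cos m\theta$,
$$\psi_w(\gamma)-\psi_{-w}(\gamma)=\int_0^{2\pi}\operatorname{Re}B_c(\zeta)\,\operatorname{Re}\{\zeta F_w(-\zeta)\}\,\frac{d\theta}{2\pi}=\tfrac12(1-c^2)G(c)f_w(c).\tag{15}$$
For $|\gamma|\le\Gamma$,
$$\begin{aligned}(1-c^2)G(c)&=\frac1{2\Gamma}\int_{-\Gamma}^\Gamma\operatorname{sech}^2\frac{\gamma-g}4\,dg=\frac2\Gamma\left(\tanh\frac{\Gamma-\gamma}4+\tanh\frac{\Gamma+\gamma}4\right)\\&\ge\frac2\Gamma\tanh\frac\Gamma2\ge\frac2{\Gamma+2}.\end{aligned}\tag{16}$$
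The last line uses subadditivity of $\tanh$ on $[0,\infty)$ and the inequality $\tanh x\ge x/(1+x)$ for $x\ge0$.

*Step 4: The antipodal argument.* Let $U$ be a continuous summary. The map $w\mapsto U(D_{\nu_w})$ is continuous from $\mathbb S^n$ to $\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at some pair $w,-w$.

By (14)–(16), the two curves differ by at least $Z_n(\Gamma)/(\Gamma+2)$ somewhere in $[-\Gamma,\Gamma]$. Every rule errs by at least half this amount on one of them. This proves (7).

*Step 5: Bounds on $Z_n$.* We have $\int_{\mathbb R}\log\coth(|x|/4)\,dx=\pi^2$. For any nodes, the average over $[-\Gamma,\Gamma]$ of the logarithm of the product defining $Z_n$ is therefore at least $-n\pi^2/(2\Gamma)$. This gives the first lower bound in (8).

For the second, we may assume that the nodes lie in $[-\Gamma,\Gamma]$, since projecting them onto this interval does not increase any factor. With $d=\tanh(\Gamma/4)$, each factor satisfies
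$$\frac{|c-c_i|}{1-cc_i}\ge\frac{|c-c_i|}{1+d^2}.$$
By Chebyshev's theorem, a monic polynomial of degree $n$ has maximum modulus at least $2(d/2)^n$ on $[-d,d]$. The bound follows because $d/(1+d^2)=\frac12\tanh(\Gamma/2)$.

For the upper bound, split $[-\Gamma,\Gamma]$ into $\lceil\Gamma\rceil$ equal intervals. Place $\lfloor n/\lceil\Gamma\rceil\rfloor$ nodes at each midpoint and any remaining nodes at zero. Every $\gamma\in[-\Gamma,\Gamma]$ is within distance one of a midpoint, and $\tanh(1/4)<1/4$. All other factors are at most one. $\square$

## E Proof of Theorem 6

Let $\Lambda(x)=e^x/(1+e^x)$. With probability $1/2$, let $X$ equal a special label $*$, and given $X=*$ let $O\sim\mathrm{Bernoulli}(1/2)$. Otherwise, draw $X\in\mathbb R$ from the logistic distribution function $\Lambda$ and set $O=m(X)$.

Tilting changes the Bernoulli success probability to $\Lambda(\gamma)$ and leaves the deterministic strata unchanged. For $t$ in the open interval $m(\mathbb R)$, the target distribution function is therefore
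$$F_\gamma(t)=\tfrac12\{1-\Lambda(\gamma)\}+\tfrac12\Lambda\{m^{-1}(t)\}.$$
It is continuous and strictly increasing there, and it equals $1/2$ exactly at $t=m(\gamma)$. Thus $m(\gamma)$ is the unique median. If $m$ is smooth with $m'>0$, then $F_\gamma$ has a smooth, positive derivative on $m(\mathbb R)$.

For the last assertion, suppose $\gamma>\eta$ and let $\delta\in(0,1/2)$. Choose smooth functions $m_1,m_2:\mathbb R\to(0,1)$ with positive derivatives that agree on $(-\infty,\eta]$ and satisfy $m_1(\gamma)<\delta$ and $m_2(\gamma)>1-\delta$. A rule makes the same prediction for the two resulting designs, so it errs by at least $1/2-\delta$ on one of them. Let $\delta\downarrow0$. The case $\gamma<-\eta$ follows by replacing $O$ with $1-O$. $\square$
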